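# How Far Can the Information Gain Be Reduced in Volatile Contextual Gaussian Process Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Celik and Tekin (2021) bound the regret of treatment selection under time-varying constraints by $\tilde O(\sqrt{T\gamma_T^{vol}})$, where $\gamma_T^{vol}$ is the largest information gain of an admissible treatment sequence. We ask how small this term can be made. We study expected regret with finitely many treatments, constant noise, and a schedule of contexts and admissible sets that is fixed in advance. For every Gaussian process prior, we bound the regret of Thompson sampling by the regret and the realized information gain of any competing policy. If the schedule contains boundedly many distinct decision problems, this gives $\tilde O(\sqrt{T(1+\mathrm{OPT})})$, where OPT is the least regret of a policy that knows the schedule.

Two constructions, with horizon-dependent kernels and polynomially many treatments, mark the limits. For each $\alpha\in[1/5,1)$, one change to an unannounced admissible set forces regret $\tilde\Omega(T^{(1+\alpha)/2})$ on every online policy while $\mathrm{OPT}=\tilde O(T^\alpha)$. For each $\alpha\in(1/2,1)$ and sufficiently small constant noise, ever-changing contexts can trap Thompson sampling in linear regret while a simple online policy has regret $\tilde O(T^\alpha)$.

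## 1. Introduction

A treatment policy learns from the treatments it gives, and safety rules change what it may give from one decision to the next. Celik and Tekin (2021) model this as a Gaussian process (GP) bandit with volatile arms. Their analysis of the algorithm VCGP-UCB refines the classical maximum information gain (Srinivas et al., 2012; Krause & Ong, 2011) by maximizing only over admissible treatment sequences.

The refined term is still a maximum. It charges the learner for everything that could be learned, including facts about treatments that no sensible policy would try. We show that it suffices to charge what some good policy actually learns. We then construct examples that show where this improvement stops.

**Comparing with a policy that knows the schedule.** Under volatile arms, the value of an experiment depends on which treatments will be admissible later. We therefore let the competitor know the whole schedule, though not the reward function. We write OPT for its least possible expected regret.

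**Our contribution and comparison with related works.** All results concern finite treatment sets, constant noise and schedules fixed in advance.

1. Thompson sampling (TS) has expected regret $\tilde O(D+\sqrt{TI})$ whenever some competitor has expected regret $D$ and information gain $I$ (Theorem 1). With boundedly many distinct decision problems, this yields $\tilde O(\sqrt{T(1+\mathrm{OPT})})$ (Corollary 1). VCGP-UCB with a polylogarithmic confidence parameter does not satisfy Theorem 1 (Proposition 1).
2. No online policy can improve the term $\sqrt{TI}$ by a power of $T$. The same holds for $\sqrt{T\,\mathrm{OPT}}$ at the levels $\mathrm{OPT}=\tilde O(T^\alpha)$, $1/5\le\alpha<1$ (Theorem 2).
3. The bound $\tilde O(\sqrt{T(1+\mathrm{OPT})})$ fails for TS on general schedules when the noise is a small constant (Theorem 3). Its exploration spoils the measurements needed for the next problem, which forces it to keep exploring.

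General Bayesian bounds for TS with changing arm sets use the maximum information gain (Russo & Van Roy, 2014; Sandberg et al., 2025). For fixed domains and smooth kernels, Scarlett (2018), Iwazaki (2025) and Takeno and Iwazaki (2026) do better by localizing near the maximizer. Iwazaki in particular exploits the gap between realized and maximum information gain. The lower bound $\tilde\Omega(\sqrt{T\gamma_T})$ of Ma and Scarlett (2026) concerns worst-case functions rather than GP samples.

Our accounting follows Russo and Van Roy (2016) and Dong and Van Roy (2018), who count information about a learning target. Their information ratios for bandit feedback grow with the dimension or the number of arms, whereas ours is polylogarithmic. Sellke and Valiant (2026) compare TS with the optimal policy for the number of mistakes on independent arms.

Theorem 2 adapts the revealing actions of Russo and Van Roy (2018), whose examples use non-Gaussian priors. Hao et al. (2022) show that knowing the context distribution helps to exploit such actions. Xu (2026) uses many low-value arms to mislead GP-UCB.

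*Table 1. Comparison with related Bayesian regret bounds.*

| Work | Kernel | Volatile arms | Information term |
|---|---|---|---|
| Russo & Van Roy (2014); Sandberg et al. (2025) | General | Yes | Maximum |
| Celik & Tekin (2021) | General | Yes | Maximum over admissible sequences |
| Iwazaki (2025); Takeno & Iwazaki (2026) | Squared exponential, smooth Matérn | No | Localized maximum |
| This work | General | Yes | That of any competitor |

## 2. Problem Formulation

Let $S$ be a set of $K\ge2$ treatments and let $T\ge2$. Round $t$ presents a context $z_t$ and a nonempty admissible set $S_t\subseteq S$. Put $X_t=\{(s,z_t):s\in S_t\}$. The *schedule* $(X_1,\dots,X_T)$ is deterministic.

The learner picks $x_t\in X_t$ and observes $y_t=f(x_t)+\epsilon_t$. Here $f\sim GP(0,k)$ with $k(x,x)\le1$, and the $\epsilon_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$. Only finitely many points matter, so we write
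$$f(x)=\langle\phi(x),\theta\rangle,\qquad \theta\sim N(0,\mathbf I),\qquad \|\phi(x)\|\le1 .$$

Let $x_t^*$ maximize $f$ on $X_t$, with a fixed rule for ties, and let $r_t=f(x_t^*)-f(x_t)$. The Bayesian regret of a policy $\pi$ is $BR_T(\pi)=\mathbb E\sum_t r_t$. An *online* policy knows $k$, $\sigma$ and $T$, but sees $X_t$ only in round $t$. OPT is the infimum of $BR_T$ over policies that know the schedule. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(KT)$ and constants that depend on $\sigma$ and on a fixed exponent $\alpha$.

For a sequence $A$ of points, put $G(A)=\frac12\log\det\big(\mathbf I+\sigma^{-2}\sum_{x\in A}\phi(x)\phi(x)^\top\big)$. Define
$$\gamma_T^{vol}=\max_{A\in X_1\times\dots\times X_T}G(A),\qquad \gamma_T^*=\mathbb E\,G(x_1^*,\dots,x_T^*).$$
The first is the term of Celik and Tekin. The second, which is never larger, follows only the optimal treatments.

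Our competitors are more general than policies. A *pilot study* makes finitely many measurements $\langle w_j,\theta\rangle+g_j$, where the $g_j$ are fresh standard normals. Each vector $w_j$ may depend on earlier outcomes and on an independent seed. Let $\chi$ be the full record and $M=\sum_jw_jw_j^\top$. Define
$$I(\chi)=\tfrac12\mathbb E\log\det(\mathbf I+M),\qquad D(\chi)=\sum_{t=1}^T\mathbb E\Big[\max_{x\in X_t}f(x)-\max_{x\in X_t}\mathbb E[f(x)\mid\chi]\Big].$$
Thus $I(\chi)$ is the mutual information between $\theta$ and $\chi$, and $D(\chi)$ is the regret of acting greedily on $\chi$. The history of a policy $\pi$ is a pilot study $\chi_\pi$ with $w_t=\phi(x_t)/\sigma$. It satisfies
$$D(\chi_\pi)\le BR_T(\pi),\qquad I(\chi_\pi)\le\gamma_T^{vol}.$$

## 3. Volatile Thompson Sampling Algorithm

VCGP-UCB maximizes $\mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x)$ over $X_t$, where $\mu_{t-1}$ and $\sigma_{t-1}$ are the posterior mean and standard deviation. We use posterior sampling (Thompson, 1933) instead.

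```
Algorithm 1  Volatile Thompson sampling
for t = 1 to T do
    Receive X_t and draw a function from the posterior of f
    Play its maximizer x_t over X_t
    Record y_t and update the posterior
end for
```

**Remark 1.** Given the past, $x_t$ is independent of $\theta$ and has the same law as $x_t^*$. The algorithm does not need to know the competitor.

## 4. Theoretical Analysis

### 4.1. Main Regret Bounds

**Theorem 1.** *Let $L=\log(KT)$. For every kernel, schedule and pilot study $\chi$,*
$$BR_T(\mathrm{TS})\le 51L\Big(D(\chi)+2\sqrt{(1+\sigma^2)\,L\,T\,I(\chi)}\Big)+2 .$$

Taking $\chi$ to be the history of VCGP-UCB recovers the rate of Celik and Tekin in expectation, up to logarithms. The pilot study may also use inadmissible treatments. If $m$ unrestricted trials would suffice to treat with regret $D$, then TS achieves $\tilde O(1+D+\sqrt{mT})$ without them.

**Corollary 1.** *For every kernel and schedule,*
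$$BR_T(\mathrm{TS})=\tilde O\Big(\sqrt{T(1+\gamma_T^*+\mathrm{OPT})}\Big).$$
*If at most $J$ of the sets $X_t$ are distinct, then $\gamma_T^*\le\frac J2\log(1+T/\sigma^2)$.*

**Theorem 2.** *Fix $\sigma>0$ and $\alpha\in(0,1)$, and let $m=\lceil T^\alpha\rceil$. For all large $T$ there are a kernel with $K=T^{O(1)}$ and a family of schedules, each with one context and two distinct admissible sets, such that:*

*(a) for each schedule, some policy $\pi$ that knows it has $I(\chi_\pi)=\tilde O(m)$ and $BR_T(\pi)=\tilde O(m+(mT)^{1/6})$;*

*(b) every online policy has regret $\Omega(\sqrt{mT}/\log^3T)$ on some schedule of the family;*

*(c) every schedule has $\gamma_T^{vol}=\Omega(T/\log T)$.*

On this family the bound $\tilde O(\sqrt{T\gamma_T^{vol}})$ is trivial, while Theorem 1 gives the optimal online rate $\tilde O(\sqrt{mT})$. For $\alpha\ge1/5$ we have $(mT)^{1/6}\le m$, so Corollary 1 is tight as well.

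**Theorem 3.** *Fix $\alpha\in(1/2,1)$. There is $\sigma_0>0$ such that the following holds for each fixed $\sigma\le\sigma_0$ and all large $T$. There are a kernel with $K=T^{O(1)}$ and a schedule of $T$ distinct contexts, with all treatments admissible, such that:*

*(a) with probability at least $1-1/T$, TS has $r_t\ge1$ in every round;*

*(b) some online policy has $BR_T=\tilde O(T^\alpha)$.*

So $\gamma_T^*$ cannot be deleted from Corollary 1. The last result explains why we changed the algorithm.

**Proposition 1.** *There is a two-treatment instance with a pilot study satisfying $D\le\sqrt T$ and $I=O(\log T)$, on which VCGP-UCB has regret $\Omega(T/\beta_T)$ for every deterministic nondecreasing sequence $(\beta_t)$ with $1\le\beta_T\le T/4$.*

### 4.2. Proof of Theorem 1

In the next two lemmas, $F$ is a Gaussian vector with at most $K$ coordinates, each of variance at most one. We take $K,N\ge2$ and $L=\log(KN)$, and write $\varphi$ for the standard normal density.

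The first lemma is an anti-concentration bound in the spirit of Nazarov (2003).

**Lemma 1.** *Let $\bar F=\mathbb EF$. Let $a$ be a fixed index, and let $X$ be a random index that may depend on $F$. Let $\varsigma(x)$ be the standard deviation of $F(x)-F(a)$, and put*
$$e=\mathbb E[\max F-F(a)]+\mathbb E[\max F-F(X)].$$
*Then*
$$\sqrt{2L}\;\mathbb E\varsigma(X)\le16\pi Le+1/N,\qquad \mathbb E[F(X)-\bar F(X)]\le16\pi Le+2/N .$$

*Proof.* Put $Z=F-F(a)$, $\eta=Z-\mathbb EZ$ and $u=\sqrt{2L}$. Since $\varsigma\le2$,
$$\mathbb E\,\eta(X)_+\le u\,\mathbb E\varsigma(X)+\sum_x\mathbb E(\eta(x)-u\varsigma(x))_+\le u\,\mathbb E\varsigma(X)+2K\varphi(u)\le u\,\mathbb E\varsigma(X)+\frac1N. \tag{1}$$

Let $\eta'$ be a copy of $\eta$ independent of $(F,X)$, and let $\lambda=1/(2u\sqrt{2\pi})$. The vector $Z'=\mathbb EZ+\sqrt{1-\lambda^2}\,\eta+\lambda\eta'$ has the law of $Z$, and $Z'(a)=0$. Using $1-\sqrt{1-\lambda^2}\le\lambda^2$ and $Z(X)\ge F(X)-\max F$, we get
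$$\max Z'\ge Z'(X)_+\ge\lambda\eta'(X)_+-\lambda^2\eta(X)_+-(\max F-F(X)).$$

Take expectations. We have $\lambda\,\mathbb E\eta'(X)_+=\lambda\,\mathbb E\varsigma(X)/\sqrt{2\pi}=2\lambda^2u\,\mathbb E\varsigma(X)$. Hence (1) gives $\lambda^2u\,\mathbb E\varsigma(X)\le e+\lambda^2/N$. Since $\lambda^{-2}=16\pi L$, this is the first claim. The second follows from (1), because $\mathbb E[F(X)-\bar F(X)]=\mathbb E\eta(X)$. □

The second lemma is the key step. An experiment that finds a much better arm than TS must reduce the variance at the arms that TS plays.

**Lemma 2.** *Let $F\sim N(\mu,\Sigma)$. Suppose that, given a random element $\chi$, the law of $F$ is $N(\tilde\mu,\tilde\Sigma)$ with $\tilde\Sigma\preceq\Sigma$ almost surely. Let $p$ be the law of $\arg\max F$, and put*
$$r=\mathbb E\max F-\sum_xp(x)\mu(x),\qquad \rho=\mathbb E\max F-\mathbb E\max\tilde\mu,\qquad v=\sum_xp(x)\,\mathbb E[\Sigma_{xx}-\tilde\Sigma_{xx}].$$
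*Then $r\le51L(\rho+\sqrt{2Lv})+2/N$.*

*Proof.* Given $\chi$, draw independent vectors $\xi\sim N(0,\tilde\Sigma)$ and $\zeta\sim N(0,\Sigma-\tilde\Sigma)$. Realize
$$F=\tilde\mu+\xi,\qquad F'=\mu+\xi+\zeta .$$
The conditional law of $F'$ is $N(\mu,\Sigma)$ for every $\chi$. So $X=\arg\max F'$ has law $p$ and is independent of $\chi$. In particular, $\mathbb E\tilde\mu(X)=\mathbb E\mu(X)$. With $\delta=\mathbb E\zeta(X)$, it follows that
$$r=\mathbb E\xi(X)+\delta,\qquad \mathbb E[\max F-F(X)]=r-\mathbb E\xi(X)=\delta .$$

Write $\zeta(x)=(\Sigma_{xx}-\tilde\Sigma_{xx})^{1/2}g(x)$, where each $g(x)$ is standard normal given $\chi$. A union bound gives $\mathbb E\max_x g(x)_+^2\le2\log(K/2)+2\le2L$. By Cauchy–Schwarz and the independence of $X$ and $\chi$, we obtain $\delta\le\sqrt{2Lv}$.

Apply Lemma 1 given $\chi$, with $a=\arg\max\tilde\mu$, and average over $\chi$. This gives $\mathbb E\xi(X)\le16\pi L(\rho+\delta)+2/N$. Add $\delta$ and use $16\pi L+1\le51L$. □

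*Proof of Theorem 1.* Run the pilot study and TS on the same $\theta$, with independent noises and seeds. Let $\mathcal F_t$ be the history of TS before round $t$, and let
$$V_t=\mathbf I+\sigma^{-2}\sum_{\tau<t}\phi(x_\tau)\phi(x_\tau)^\top .$$
Each measurement is chosen from earlier data, so the likelihood of $\theta$ is a product of Gaussian factors. Hence $\theta$ is Gaussian with covariance $V_t^{-1}$ given $\mathcal F_t$. It is Gaussian with covariance $(V_t+M)^{-1}$ given $(\mathcal F_t,\chi)$.

Apply Lemma 2 given $\mathcal F_t$ to the restriction of $f$ to $X_t$, with $N=T$. By Remark 1,
$$\mathbb E[r_t\mid\mathcal F_t]\le51L(\rho_t+\sqrt{2Lv_t})+2/T .$$
Conditioning on $\mathcal F_t$ in addition to $\chi$ can only improve the greedy choice. So $\sum_t\mathbb E\rho_t\le D(\chi)$.

Put $a_t=\|\phi(x_t)\|^2_{V_t^{-1}}\le1$ and $b_t=\|\phi(x_t)\|^2_{(V_t+M)^{-1}}\le a_t$. Given $\mathcal F_t$, the choice $x_t$ is independent of $\chi$, so $v_t=\mathbb E[a_t-b_t\mid\mathcal F_t]$. The potential $\Psi_t=\log\det(V_t+M)-\log\det V_t$ is nonnegative, and
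$$\Psi_t-\Psi_{t+1}=\log\frac{\sigma^2+a_t}{\sigma^2+b_t}\ge\frac{a_t-b_t}{1+\sigma^2}.$$
Therefore $\sum_t\mathbb Ev_t\le(1+\sigma^2)\mathbb E\Psi_1=2(1+\sigma^2)I(\chi)$. Sum over $t$ and apply Cauchy–Schwarz. □

### 4.3. Proof of Corollary 1

Let $\pi$ be any policy, with choices $x_t$ and matrices $V_t$ as above. Put $\psi_t=\phi(x_t^*)$ and $u_t=\phi(x_t)-\psi_t$, and define
$$V_t^*=\mathbf I+\sigma^{-2}\sum_{\tau<t}\psi_\tau\psi_\tau^\top,\qquad W_t=\mathbf I+2\sigma^{-2}\sum_{\tau<t}(\psi_\tau\psi_\tau^\top+u_\tau u_\tau^\top).$$
Then $W_t\succeq V_t$ and $W_t\succeq V_t^*$. Expand $\det W_{T+1}$ by rank-one updates, and use $\log(1+2y)\le2\log(1+y)$ and $\log(1+y^2)\le y$. This gives
$$\log\det V_{T+1}\le\log\det W_{T+1}\le2\log\det V_{T+1}^*+\frac{\sqrt2}{\sigma}\sum_t\|u_t\|_{V_t^{-1}} .$$

Apply Lemma 1 given the history of $\pi$ and its choice $x_t$, with $a=x_t$, $X=x_t^*$ and $N=T$. It gives $\sqrt{2L}\,\mathbb E\|u_t\|_{V_t^{-1}}\le16\pi L\,\mathbb Er_t+1/T$. Hence
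$$I(\chi_\pi)\le2\gamma_T^*+\big(26\sqrt L\,BR_T(\pi)+1\big)/\sigma .$$
Insert this in Theorem 1, let $BR_T(\pi)\to\mathrm{OPT}$, and use $\mathrm{OPT}\le T\sqrt{2L}$.

If only $J$ sets occur, then $V^*_{T+1}-\mathbf I$ has rank at most $J$ and norm at most $T/\sigma^2$. This proves the last claim. □

## 5. Hard Instances

### 5.1. Setup

In this section $K=T^{O(1)}$, and "w.h.p." means with failure probability $O(T^{-5})$. Cumulative regret has second moment $\tilde O(T^2)$. By Cauchy–Schwarz, a union of $O(T)$ such failure events contributes $o(1)$ to expected regret.

Our competitors use successive elimination (Even-Dar et al., 2006). As in Lai (1987), small gaps are cheap because they are unlikely.

Suppose at most $K$ arms have independent $N(0,\lambda^2)$ values, with $1/2\le\lambda\le2$. A pull returns the value plus fresh $N(0,\tau^2)$ noise, where $\tau=\tilde O(1)$ is known. Let $u=C\sqrt{\log T}$ for a large constant $C$.

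A *race* with resolution $h\in[T^{-1/2},1]$ starts from a set of arms. In stage $i=0,1,\dots$ it pulls each survivor $\lceil u^2\tau^24^i\rceil$ times. It then discards every arm whose stage average is more than $2^{1-i}$ below the largest. It returns a survivor once one arm is left or a stage with $2^{-i}\le h$ is complete.

**Lemma 3.** *A race started from at most $n$ arms makes $\tilde O(n/h^2)$ pulls. Suppose the starting set, which may depend on the values, contains the best arm w.h.p. Then, with expectations restricted to an event that holds w.h.p.:*

- *the expected number of pulls is $\tilde O(n+1/h)$;*
- *the expected sum of the gaps of all pulls is $\tilde O(n)$;*
- *the expected gap of the returned arm is $\tilde O(h^2)$.*

*Proof.* The first claim is immediate. W.h.p., all values are at most $\lambda u$ in absolute value, and every stage-$i$ average has error at most $2^{-i}$. Then the best arm survives, and the survivors of stage $i$ have gap at most $4\cdot2^{-i}$.

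Let $z_j$ be the standardized values and $Y_j=\max_{l\ne j}z_l$. If $|Y_j|\le u$ and $g\le1/u$, the Mills ratio bound $\varphi(y)\le(1+|y|)\Pr(z_j>y)$ gives
$$\Pr(Y_j-g\le z_j\le Y_j\mid Y_j)\le3g\,\varphi(Y_j)\le3g(1+u)\Pr(z_j>Y_j\mid Y_j).$$
Since $\sum_j\Pr(z_j>Y_j)=1$, the expected number of suboptimal arms with gap at most $\lambda g$ is $\tilde O(g)$.

The stages with $8\cdot2^{-i}>\lambda/u$ use $\tilde O(n)$ pulls, each with gap $O(u)$. A later stage runs only if at least half of its arms are suboptimal with gap at most $8\cdot2^{-i}$. So it has $\tilde O(2^{-i})$ arms, $\tilde O(2^i)$ pulls and total gap $\tilde O(1)$ in expectation. The returned arm has gap at most $4h$, and this gap is nonzero with probability $\tilde O(h)$. □

### 5.2. Proof of Theorem 2

Take independent standard normals $B_1,\dots,B_b$ with $b=\lceil30\log T\rceil$, and $\theta_{g,i}$ for $g\le T^2$ and $i\le m$. Put
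$$\kappa=\frac1{4\sqrt{\log T}},\qquad \Delta=\frac{\sigma\sqrt{m/T}}{\log^2T}.$$
There are three kinds of treatment: *baselines* with rewards $B_j$, *probes* with rewards $\kappa\theta_{g,i}$, and *therapies* with rewards $\Delta\theta_{g,i}$.

Schedule $g$ admits all baselines and all probes for the first $\lfloor T/2\rfloor$ rounds. Afterwards it admits only the $m$ therapies of group $g$. Playing distinct probes proves (c).

**Part (a).** W.h.p. $\max_jB_j\ge1\ge\max_{g,i}\kappa\theta_{g,i}$, so a baseline is optimal in the first half. Let
$$h=\max\{(m/T)^{1/4},(mT)^{-1/6}\}.$$
The policy takes three steps.

1. It races the probes of group $g$ with resolution $h$, dividing outcomes by $\kappa$. This takes $\tilde O(\sqrt{mT})<T/2$ rounds and costs $\tilde O(m+1/h)$.
2. For the rest of the first half, it races the baselines with resolution $T^{-1/2}$ and then plays the winner. This costs $\tilde O(1)$.
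3. In the second half, it plays the therapy that matches the winning probe. This costs $\tilde O(\Delta Th^2)$.

The total is $\tilde O(m+(mT)^{1/6})$. Only $m+b$ coordinates are measured, so $I(\chi_\pi)\le\frac{m+b}2\log(1+T/\sigma^2)$.

**Part (b).** An online policy behaves identically on all schedules in the first half. Hence some group $g$ receives at most $1/T$ probes in expectation. Let $\chi$ be the policy's history on schedule $g$.

Apply Lemma 2 to $F=(\theta_{g,i})_{i\le m}$, with $m$ in place of $K$ and $N=8$. Here $r\ge1/\sqrt\pi>0.56$, the law $p$ is uniform, and $M$ is diagonal. So
$$v\le\frac{\kappa^2/T+\Delta^2T}{m\sigma^2}=O(\log^{-4}T).$$
The lemma yields $0.56\le51\log(8m)\,\rho+o(1)+1/4$, and thus $\rho=\Omega(1/\log T)$. Every choice is a function of $\chi$, so each round of the second half has expected regret at least $\Delta\rho$. □

### 5.3. Proof of Theorem 3

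Let $n=\lceil T^\alpha\rceil$ and $K=n^q$, where $q$ is a large absolute constant. Put $\Lambda=\sqrt{2\log K}$, $\kappa=1/9$ and $c=10^{-6}$. Split time into $H=\lceil T/n\rceil$ phases of $n$ rounds, extending the last phase if necessary.

Let $A_1,\dots,A_{H+1}$ be independent $N(0,\mathbf I_n)$ vectors. In round $j$ of phase $\ell$, treatment $s$ has reward
$$f(s,(\ell,j))=\langle v_{\ell,s},A_\ell\rangle+\kappa A_{\ell+1}(j).$$
The vectors $v_{\ell,s}$ define the kernel and are known to the learner. We draw them independently from $N(0,\mathbf I_n/n)$ and fix them at the end.

Within a phase we drop the index $\ell$ and write $\xi_s=\langle v_s,A_\ell\rangle$. The best treatment $s^*$ maximizes $\xi_s$ throughout the phase. Given $A_\ell$, the $\xi_s$ are independent $N(0,\|A_\ell\|^2/n)$. So for each fixed $\eta>0$,
$$\max_s\xi_s\ge(1-\eta)\Lambda\quad\text{w.h.p.} \tag{2}$$

A policy that repeats a few treatments measures $A_{\ell+1}$ accurately. A policy that keeps changing treatments sees $A_{\ell+1}$ masked by its uncertainty about $A_\ell$. We show that both behaviors sustain themselves.

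**A property of the vectors.** Write $\Pi_U$ for the orthogonal projection onto $U$.

**Lemma 4.** *Fix a subspace $U$ of dimension $d\in[n/5,n/4]$, and let the columns of $Q$ be an orthonormal basis of $U$. The following hold w.h.p.*

*(i) Every $s$ has $\|v_s\|^2\le1+c/2$ and $\|\Pi_Uv_s\|^2\ge1/10$.*

*(ii) If the rows of $V$ are the vectors of $n$ distinct treatments, then at most $r_0=\lceil144\log K\rceil$ singular values of $VQ$ are below $1/6$.*

*(iii) For every subspace $W\subseteq U$ of dimension at least $n/10$, fewer than $n$ treatments have $\|\Pi_Wv_s\|^2<1/100$.*

*Proof.* Part (i) follows from chi-square tail bounds.

For fixed distinct treatments, $VQ$ is an $n\times d$ matrix with independent $N(0,1/n)$ entries. Its least singular value is at most $1-\sqrt{d/n}-t$ with probability at most $e^{-nt^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). So the matrices with least singular value at least $1/3$ form a set of probability at least $1/2$.

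By Gaussian concentration (Ledoux, 2001), the Frobenius distance of $VQ$ from this set exceeds $t$ with probability at most $e^{-nt^2/2}$. Take $t=2\sqrt{\log K}$ and a union bound over at most $K^n$ choices of rows. W.h.p., every such $V$ satisfies $VQ=G+E$, where $G$ has least singular value at least $1/3$ and $\|E\|_F^2\le4\log K$.

Each right singular vector $w$ of $VQ$ with singular value below $1/6$ has $\|Ew\|\ge1/6$. This proves (ii). Also $\|V\Pi_W\|_F\ge\frac13\sqrt{n/10}-2\sqrt{\log K}\ge\sqrt n/10$ for large $n$. This proves (iii). □

**Part (a).** Let $P_\ell$ be the posterior covariance of $A_\ell$ under TS at the start of phase $\ell$. We prove by induction, outside a small failure event, that
$$P_\ell\succeq\tfrac12\Pi_{U_\ell},\qquad \dim U_\ell=\lfloor n/4\rfloor-(\ell-1)r_0, \tag{3}$$
for a subspace $U_\ell$ determined by the earlier phases. Since $\alpha>1/2$, we have $Hr_0=o(n)$, so the dimension stays above $n/5$.

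The case $\ell=1$ is clear. Assume (3) for $\ell$, and write $U=U_\ell$. The vectors of phase $\ell$ are independent of $U$, so Lemma 4 applies. Let $\mathcal E$ be the event that (3) and the conclusions of Lemma 4 hold. We include all the vectors in the history, so $\mathcal E$ is known at the start of the phase. Let the rows of $V$ be the vectors played in the phase.

*Step 1: few treatments become well known.* Each $A_{\ell+1}(j)$ appears in one round of the phase, where it acts as noise for $A_\ell$. On $\mathcal E$, the final posterior covariance of $A_\ell$ is therefore
$$\big(P_\ell^{-1}+(\kappa^2+\sigma^2)^{-1}V^\top V\big)^{-1}\succeq Q\big(2\mathbf I+81\,Q^\top V^\top VQ\big)^{-1}Q^\top .$$
The inequality uses (3) and the monotonicity of posterior covariance in prior covariance.

The trace of $Q^\top V^\top VQ$ is at most $2n\le10\dim U$, so at least half of its eigenvalues are at most 20. Hence the covariance dominates $\Pi_W/1622$ for some $W\subseteq U$ of dimension at least $n/10$. By (iii), fewer than $n$ of the $\xi_s$ end the phase with posterior variance below $c$. By (i), none starts below $c$.

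*Step 2: TS never plays a good treatment.* Let $\mathcal H_j$ be the history through the choice in round $j$, before its outcome. Given $\mathcal H_j$, we have $\xi_s\sim N(\mu_j(s),\varsigma_j^2(s))$.

Say that round $j$ *exposes* $s$ if it is the first round of the phase that either plays $s$ or takes the posterior variance of $\xi_s$ below $c$. This event is determined by $\mathcal H_j$. On $\mathcal E$, at most $2n$ treatments are exposed, and $\varsigma_j^2(s)\ge c$ when round $j$ exposes $s$.

For every $\lambda$, the variable
$$\exp\Big(\lambda\mu_j(s)-\tfrac{\lambda^2}2\big(\|v_s\|^2-\varsigma_j^2(s)\big)\Big)=\mathbb E\big[e^{\lambda\xi_s-\lambda^2\|v_s\|^2/2}\mid\mathcal H_j\big]$$
has mean one. Markov's inequality, optimized over $\lambda$, gives
$$\Pr\big(\mathcal E,\ \varsigma_j^2(s)\ge c,\ \mu_j(s)>(1-c/8)\Lambda\big)\le\exp\Big(-\frac{(1-c/8)^2\Lambda^2}{2-c}\Big)\le K^{-1-c/4}.$$
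Conditioning on $\mathcal H_j$ and using $\varsigma_j^2(s)\le2$ gives
$$\sum_{j,s}\Pr\big(\mathcal E,\ j\text{ exposes }s,\ \xi_s-\mu_j(s)>c\Lambda/16\big)\le2nK^{-c^2/512}.$$

Choose $q$ so that $nK^{-c/4}+2nK^{-c^2/512}=O(T^{-5})$. Then w.h.p. on $\mathcal E$, every exposed treatment has $\xi_s\le(1-c/16)\Lambda$. By (2) with $\eta=c/32$, every round of the phase has regret at least $c\Lambda/32$. In particular, $s^*$ is never played.

*Step 3: TS never repeats a treatment.* Let $s_j$ be the treatment in round $j$. By Remark 1 and Step 2,
$$\Pr(\mathcal E,\ s_j\in\{s_1,\dots,s_{j-1}\})=\Pr(\mathcal E,\ s^*\in\{s_1,\dots,s_{j-1}\})=O(T^{-5}).$$
So on $\mathcal E$, except with probability $O(nT^{-5})$, the $n$ treatments are distinct.

*Step 4: the next vector is masked.* By (ii) and (3), there is a subspace $U'$ of dimension $\dim U-r_0$ with
$$VP_\ell V^\top\succeq\tfrac1{72}\Pi_{U'}\succeq\kappa^2\Pi_{U'} .$$
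The outcomes of the phase are $VA_\ell+\kappa A_{\ell+1}$ plus noise. Hence
$$P_{\ell+1}=\mathbf I-\kappa^2\big(VP_\ell V^\top+(\kappa^2+\sigma^2)\mathbf I\big)^{-1}\succeq\mathbf I-(\mathbf I+\Pi_{U'})^{-1}=\tfrac12\Pi_{U'} .$$
This completes the induction. With probability $1-O(T^{-4})$, every round has regret at least $c\Lambda/32$.

**Part (b).** Put $\zeta=2-1/\alpha\in(0,1)$ and $\eta=20\sigma$. Assume $\sigma\le\zeta/(240q)$.

The policy plays one fixed treatment throughout phase 1. In each later phase $\ell$, it keeps the $\lceil n^\zeta\rceil$ treatments with the largest $\langle v_s,\hat A_\ell\rangle$. It races them with resolution $T^{-1/2}$, and plays the winner if time remains. At the end of every phase it sets
$$\hat A_{\ell+1}(j)=(y_j-\bar y_{s_j})/\kappa,$$
where $y_j$ is the outcome of round $j$ and $\bar y_s$ is the average outcome of $s$ in the phase.

*The estimate is accurate.* The disturbances $\kappa A_{\ell+1}(j)+\epsilon_j$ are fresh independent Gaussians. Let $e_s$ be their average over the $N_s$ plays of $s$. A union bound over treatments and counts gives $N_se_s^2=O(\log T)$ for all $s$, w.h.p. The error in coordinate $j$ is $(\epsilon_j-e_{s_j})/\kappa$, and at most $\lceil n^\zeta\rceil$ treatments are used. So w.h.p.
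$$\|\hat A_{\ell+1}-A_{\ell+1}\|\le18\sigma\sqrt n+\tilde O(n^{\zeta/2})\le\eta\sqrt n .$$

*The best treatment is kept.* The vectors of phase $\ell$ are independent of $(A_\ell,\hat A_\ell)$. So w.h.p. $|\langle v_s,\hat A_\ell-A_\ell\rangle|\le2\eta\Lambda$ for all $s$. By (2), every treatment ranked at or above $s^*$ then has $\xi_s\ge(1-5\eta)\Lambda$.

Given $A_\ell$, the number of treatments above this level is binomial. Its mean is at most $K^{11\eta}$ w.h.p., because $\|A_\ell\|^2/n$ concentrates at one. By a Chernoff bound, the number is at most $K^{12\eta}\le n^\zeta$ w.h.p. Hence $s^*$ is kept.

Lemma 3, applied given $A_\ell$, bounds the expected regret of each later phase by $\tilde O(n^\zeta)$. The total is $\tilde O(n+Hn^\zeta)=\tilde O(T^\alpha)$.

**Fixing the kernel.** By Markov's inequality, some choice of the vectors has three properties. All $\|v_{\ell,s}\|^2$ are at most 2. The failure probability in part (a) is at most $1/T$. The regret in part (b) is at most twice its average.

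Halve all rewards and noises to obtain $k(x,x)\le1$, and take $\sigma_0=\zeta/(480q)$. Since $c\Lambda/64\ge1$ for large $T$, the theorem follows. □

### 5.4. Proof of Proposition 1

Let $s\in\{0,1\}$, and let all contexts be distinct. After multiplying rewards and noise by $\sqrt2$, take $f(s,z_t)=s\vartheta+u_t$, where $\vartheta,u_1,u_2,\dots$ are independent standard normals. One measurement of $\vartheta$ with variance $1/T$ gives $D\le\sqrt T$ and $I=\frac12\log(1+T)$.

Let $\tau^2=1+2\sigma^2$ and $n=\lceil\beta_T\rceil\le T/2$. Draw the successive outcomes of treatment 1 in advance, and let $Y$ be the sum of the first $n$. After $n$ plays, $\vartheta$ has posterior variance $v=\tau^2/(\tau^2+n)$ and posterior mean $vY/\tau^2$. The index of treatment 1 minus that of treatment 0 is then
$$vY/\tau^2+\beta_t^{1/2}(\sqrt{1+v}-1)\le v\,(Y/\tau^2+\sqrt n/2).$$
So treatment 1 is played at most $n$ times if $Y<-\tau^2\sqrt n/2$.

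The event $\vartheta\in[1/(2\sqrt n),1/\sqrt n]$ has probability $\Omega(1/\sqrt n)$. Given such a $\vartheta$, we have $Y\sim N(n\vartheta,n\tau^2)$, so $Y<-\tau^2\sqrt n/2$ with probability $\Omega(1)$. The regret is then $\Omega(T/\sqrt n)$, which gives $BR_T=\Omega(T/n)$. □

### 5.5. Limitations and Future Research Directions

**Scope.** The upper bounds hold in expectation, whereas the bound of Celik and Tekin holds with high probability. We do not treat schedules that react to earlier treatments. The hard kernels are synthetic and depend on $T$. The constants in Theorem 3 are far too extreme to say anything about clinical performance.

**Small values of OPT.** Theorem 2 shows that Corollary 1 is tight for $\alpha\ge1/5$. Below this level, the term $\sqrt{TI}$ of Theorem 1 remains tight, but we do not determine the best bound in terms of OPT alone.

**Other algorithms.** Theorem 3 is a statement about TS. We do not know whether another online policy achieves $\tilde O(\sqrt{T(1+\mathrm{OPT})})$ on every schedule.

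## 6. Conclusion

For expected regret on a fixed schedule, Thompson sampling allows the volatility-adapted maximum information gain to be replaced by the information gain of any competitor, at the price of adding that competitor's regret. In the worst case, no online policy improves the resulting square-root term by a power of $T$. With boundedly many distinct decision problems, the bound can be expressed through OPT alone. With unrestricted contexts and small constant noise, that bound fails for Thompson sampling, whose regret can be linear while a simple policy learns.
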